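\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newdefinition{open}{Open question}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\per}{\mathrm{per}}
\newcommand{\av}[1]{\langle #1\rangle}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\allowdisplaybreaks[2]
\journal{arXiv}

\begin{document}
\begin{frontmatter}

\title{The sequence reconstruction problem for permutations with the Hamming distance below $d=2r$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Levenshtein's reconstruction problem, a codeword has to be recovered from several distinct noisy copies. For permutation codes of length $n$ and minimum Hamming distance $d$, with at most $r$ errors per copy, the number of copies needed in the worst case is $N(n,d,r)+1$. Here $N(n,d,r)$ is the largest intersection of two balls of radius $r$ whose centers are at distance at least $d$. Wang and Konstantinova found this value for $d=2r$ and bounded it from below for $d=2r-1$. We prove that their bound is exact for all $r\ge6$, which answers their open question, and we find $N(n,2r-2,r)$ for all $r\ge3$. Both results hold for every $n\ge d$. For $n\ge5$ and $r\ge3$ we show that the maximum is attained at distance exactly $d$, which proves a conjecture of Wang, Fu and Konstantinova. Finally, for $n$ larger than an absolute constant, which we do not compute, we determine $N(n,d,r)$ for all remaining $d$ and $r$: it is attained on one of at most two explicit cycle types.
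\end{abstract}

\end{frontmatter}

\section{Introduction}

The sequence reconstruction problem goes back to V.~Levenshtein~\cite{L}. A codeword is sent through several channels, each making at most $r$ errors, and the decoder sees pairwise distinct outputs. Let $B_r(\pi)$ be the ball of radius $r$ around $\pi$ in the symmetric group $\Sym_n$ with the Hamming distance, and let
\[
N(n,d,r)=\max_{\pi,\tau\in\Sym_n,\ d(\pi,\tau)\ge d}|B_r(\pi)\cap B_r(\tau)|.
\]
Then $N(n,d,r)+1$ is the least number of outputs that suffices for every permutation code of minimum distance at least $d$.

For words over a finite alphabet, the intersection of two Hamming balls depends only on the distance between their centers. For permutations this fails, and the same obstacle is met with reversals~\cite{K}, transpositions~\cite{LS} and Kendall's $\tau$-metric~\cite{Y}. With the Hamming distance, one has to maximize over all cycle types of $\pi^{-1}\tau$.

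X.~Wang and E.~V.~Konstantinova~\cite{WK} carried out this maximization for $d=2r$. They also gave a lower bound on $N(n,2r-1,r)$, stated that it is attained for $6\le r\le9$, and asked whether it is attained for all $r\ge10$. Wang, Fu and Konstantinova~\cite{WFK} treated centers at distance exactly $2$, $3$ or $4$. They conjectured that distance $2$ gives the largest intersection whenever $n\ge r\ge5$, and proved this when $n$ is large in terms of $r$. Abdollahi et al.~\cite{A} computed the intersections for all cycle types with $r=5,6,7$ by machine. This confirmed the conjecture for these radii, and they also checked finitely many pairs $(n,r)$ with $8\le r\le14$.

In this paper we obtain four results.
\begin{itemize}
\item For $n\ge5$ and $3\le r\le n$, the largest intersection at distance exactly $d$ is non-increasing in $d$. This proves the conjecture of~\cite{WFK} (Theorem~\ref{t1}).
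\item The lower bound of~\cite{WK} on $N(n,2r-1,r)$ is exact for all $r\ge6$ and $n\ge2r-1$ (Theorem~\ref{t2}).
\item For $r\ge3$ and $n\ge2r-2$ we have $N(n,2r-2,r)=(r^2-2r+2)\binom{r-1}{\lfloor (r-1)/2\rfloor}$, except that $N(n,6,4)=38$ (Theorem~\ref{t3}).
\item For $n\ge n_0$ we find $N(n,d,r)$ for all $d\le2r-3$ (Theorem~\ref{t4}). The constant $n_0$ is not computed, but it is absolute, so $d$ and $r$ may grow with $n$ in any way.
\end{itemize}

Our starting point is classical. Permutations discordant with two given ones were counted through Chebyshev polynomials by Touchard~\cite{T}; see also~\cite[Chapters 7 and 8]{R}. The extremal problem for that count is treated with rook polynomials by McKay and Wanless~\cite{MW}. We use a version of these polynomials that records the agreements with each center. Splitting long cycles into cycles of lengths two and three is the method of~\cite{WK} for $d=2r$. For $d<2r$ a splitting may decrease the intersection, and most of our work is to control its effect.

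The paper is organised as follows. Section~\ref{s2} contains notation and standard facts. In Section~\ref{s3} we give a generating function for the intersection, and in Section~\ref{s4} we prove monotonicity. Sections~\ref{s5} and~\ref{s6} treat $d=2r-1$ and $d=2r-2$. Section~\ref{s7} contains the technical lemmas used in Section~\ref{s8} for $d\le2r-3$.

\section{Preliminaries}\label{s2}

Let $I_n$ be the identity, $d(\pi,\tau)=|\{i:\pi(i)\ne\tau(i)\}|$, and let $D_e$ be the number of derangements of $e$ points, with $D_0=1$. Let $I(n,d,r)$ be the largest intersection of two balls of radius $r$ at distance exactly $d$. Thus $N(n,d,r)=\max_{w\ge d}I(n,w,r)$.

A \emph{type} $\lambda$ is a multiset of positive integers, called \emph{parts}, at most one of which equals $1$. Its \emph{weight} $|\lambda|$ is the sum of its parts. It is \emph{proper} if it has no part $1$; improper types are only an algebraic device. We write $[\ell,\rho]$ for the type $\rho$ with a part $\ell$ added.

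The lengths of the nontrivial cycles of $\pi\in\Sym_n$ form a proper type $\lambda$ of weight $d(I_n,\pi)$. The distance is invariant under left and right multiplication. Hence, for given $n$ and $r$,
\[
\Phi(\lambda)=|B_r(I_n)\cap B_r(\pi)|
\]
depends only on $\lambda$, and $I(n,d,r)$ is the maximum of $\Phi$ over proper types of weight $d$.

For a type with parts $\ell_1,\dots,\ell_K$, let $A_j$ be the number of sign choices with $\pm\ell_1\pm\dots\pm\ell_K=j$, and let $G=\sum_{j>0}jA_j$. Put $M_j=\binom{j}{\lfloor j/2\rfloor}$. All estimates of ratios of these numbers below follow from
\[
M_{2j}=2M_{2j-1},\qquad M_{2j-1}=(2-1/j)M_{2j-2}.
\]

\begin{lemma}\label{LO}
For a proper type with $K$ parts, $A_j+A_{j+2}\le M_K$ for all $j$. If all parts are even, all signed sums are congruent modulo $4$. If exactly $o\ge1$ parts are odd, then $A_j\le2^{o-1}M_{K-o}$.
\end{lemma}
\begin{proof}
By Erd\H os's theorem~\cite{E}, at most $M_K$ signed sums of $K$ real numbers, each at least $2$, lie in an open interval of length $4$. Changing the sign of a part preserves the sum modulo $4$ if the part is even, and shifts it by $2$ if it is odd. So at most $2^{o-1}$ sign choices on the odd parts can give $j$, and each extends in at most $M_{K-o}$ ways.
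\end{proof}

A \emph{board} of size $h$ is an $h\times h$ array of cells, each \emph{forbidden} or \emph{free}. A \emph{placement} is a set of free cells, one in each row and column. Let $r_j$ count the sets of $j$ forbidden cells in distinct rows and columns. The rook polynomial $\omega(u)=\sum_j(-1)^jr_ju^{h-j}$ is multiplicative when boards are joined along the diagonal, all new cells being free. Let $\av{\cdot}$ be the linear map sending $u^j$ to $j!$. By inclusion--exclusion, $\av\omega$ is the number of placements. In particular, $\av{(u-1)^e}=D_e$.

\begin{lemma}\label{board}
Consider a board of size $h$.
\begin{enumerate}
\item[(i)] Suppose that each row and column has at most two forbidden cells. If $h\ge4$, or if $h=3$ and there is no forbidden $2\times2$ block, there are at least $\gamma h!$ placements, where $\gamma>0$ is an absolute constant.
\item[(ii)] Suppose that row $i$ and column $j$ have no forbidden cell except possibly $(i,j)$. Then the number of placements not using $(i,j)$ is at least $h-1$ times the number of placements on the board with this row and column deleted.
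\end{enumerate}
\end{lemma}
\begin{proof}
(i) A placement exists by Hall's theorem, so we may let $h\to\infty$. We have $r_j(h-j)!/h!\le2^j/j!$, and for fixed $j$ the left side is $(r_1/h)^j/j!+o(1)$. Hence $\av\omega/h!=\exp(-r_1/h)+o(1)$, and $r_1\le2h$.

(ii) In a placement on the smaller board, replace any one cell $(i',j')$ by $(i,j')$ and $(i',j)$. All the results are distinct.
\end{proof}

\section{The generating function for the intersection of two balls}\label{s3}

Given a type $\lambda$ of weight $w$, take a permutation $\pi$ of $w$ points with cycle lengths $\lambda$. Join row $i$ to column $i$ by a \emph{red} edge and to column $\pi(i)$ by a \emph{blue} edge. Each part $\ell$ gives an alternating cycle of length $2\ell$; a part $1$ gives two parallel edges. Let $R_\lambda(a,b)$ be the number of \emph{$(a,b)$-matchings}, that is, matchings with $a$ red and $b$ blue edges. Each cycle has a reflection that sends rows to rows and exchanges the colours. So $R_\lambda(a,b)=R_\lambda(b,a)$. We drop the subscript when the type is clear.

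Put
\[
\alpha=x-1,\quad \beta=y-1,\quad q=\alpha\beta,\quad s=u+\alpha+\beta.
\]
Define $P_0=2$, $P_1=s$, $P_\ell=sP_{\ell-1}-qP_{\ell-2}$, and let $P_\lambda$ be the product of the $P_\ell$ over the parts of $\lambda$. Then $P_\ell=\xi_1^\ell+\xi_2^\ell$, where $\xi_1+\xi_2=s$ and $\xi_1\xi_2=q$. This gives
\begin{equation}\label{prod}
P_aP_b=P_{a+b}+q^bP_{a-b}\qquad(a\ge b).
\end{equation}
We use two moves on proper types. A \emph{splitting} replaces a part $\ell\ge4$ by $2$ and $\ell-2$. An \emph{exchange} replaces $3,3$ by $2,2,2$. They correspond to the identities
\begin{equation}\label{moves}
P_2P_{\ell-2}-P_\ell=q^2P_{\ell-4},\qquad P_2^3-P_3^2=3q^2P_2-2q^3.
\end{equation}

For $k\ge1$ let $L_k(g)=\sum_{a,b\ge k}[x^ay^b]\av g$. By telescoping,
\begin{equation}\label{tel}
L_k(qg)=[x^{k-1}y^{k-1}]\av g.
\end{equation}
Also $L_k(u^j\alpha^a\beta^b)=0$ if $\min(a,b)<k$, and otherwise
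\begin{equation}\label{mono}
L_k(u^j\alpha^a\beta^b)=(-1)^{a+b}j!\binom{a-1}{k-1}\binom{b-1}{k-1}.
\end{equation}

\begin{lemma}\label{gf}
For any type of weight $w$ we have $P_\lambda=\sum_{a,b}R_\lambda(a,b)\alpha^a\beta^bu^{w-a-b}$. If $\lambda$ is proper, $f=n-w$ and $r<n$, then
\begin{equation}\label{Phi}
\Phi(\lambda)=L_{n-r}\big(P_\lambda(s+q)^f\big).
\end{equation}
\end{lemma}
\begin{proof}
In a matching, each row is uncovered, red or blue. The only restriction is that a blue row $i$ is not followed by a red row $\pi(i)$. So a part $\ell$ contributes the trace of the $\ell$-th power of
\[
\begin{pmatrix}u&\alpha&\beta\\u&\alpha&\beta\\u&0&\beta\end{pmatrix}.
\]
The eigenvalues are $\xi_1,\xi_2,0$, which proves the first claim.

Let $\pi\in\Sym_n$ have type $\lambda$. Start from the all-one matrix, and add $\alpha$ in the red cells, $\beta$ in the blue cells, and $xy-1$ in the $f$ diagonal cells fixed by $\pi$. The permanent of this matrix is $\sum_\sigma x^{n-d(\sigma,I_n)}y^{n-d(\sigma,\pi)}$. Expanding it in the added terms gives $\av{P_\lambda(u+xy-1)^f}$, and $u+xy-1=s+q$.
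\end{proof}

Put $T^e_\lambda(a,b)=[x^ay^b]\av{P_\lambda(u-1)^e}$ and $T_\lambda=T_\lambda^0$. Since $s+q=xy+(u-1)$, we have
\begin{equation}\label{layers}
\Phi(\lambda)=\sum_{0\le 2e\le2r-w}\binom fe\sum_{a,b\ge w+e-r}T_\lambda^e(a,b).
\end{equation}
For a matching $X$, take the board on its uncovered rows and columns, with the coloured cells forbidden. Join to it $e$ forbidden boards of size one, and let $\per_e(X)$ be the number of placements. If $\lambda$ is proper, expanding $\alpha$ and $\beta$ shows that $[x^ay^b]P_\lambda$ is the sum of the rook polynomials of the uncovered boards of all $(a,b)$-matchings. Hence $T^e_\lambda(a,b)$ is the sum of $\per_e(X)$ over these matchings. For an improper type, $P_1=x+y+(u-1)-1$ gives
\begin{equation}\label{one}
T^e_{[1,\rho]}(a,b)=T^e_\rho(a-1,b)+T^e_\rho(a,b-1)+T^{e+1}_\rho(a,b)-T^e_\rho(a,b).
\end{equation}

\begin{lemma}\label{top}
Let $\lambda$ be a type of weight $w$.
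\begin{enumerate}
\item[(i)] If $w=2m$, then $R(m,m)=A_0$, $R(m-1,m+1)=A_2$, $R(m-1,m)=G$ and $R(m-1,m-1)=\frac18\sum_{j>0}j^3A_j$. Moreover, $T^e(m,m)=D_eA_0$.
\item[(ii)] If $w=2m-1$, then $G\ge wA_1$ and
\[
\sum_{a,b\ge m-1}T^e(a,b)=(D_e+D_{e+1})G-(w-1)D_eA_1.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\alpha=z$ and $\beta=1/z$, so that $R(a,b)=[z^{a-b}u^{w-a-b}]P_\lambda$. Now $q=1$, and $P_j$ is the polynomial in $s$ that equals $z^j+z^{-j}$ at $u=0$. Therefore
\begin{equation}\label{lin}
P_\lambda=A_0+\sum_{j>0}A_jP_j\qquad(q=1).
\end{equation}
At $u=0$ we have $P_j'=j(z^{j-1}+z^{j-3}+\dots+z^{1-j})$. For even $j$ this means $P_j'=j(P_{j-1}+P_{j-3}+\dots+P_1)$, so the constant term of $P_j''$ is $j(1+3+\dots+(j-1))=j^3/4$. This gives (i).

For odd $w$ it gives $R(m-1,m)=A_1$ and $R(m-1,m-1)=G$. Hence $T^e(m-1,m)=D_eA_1$ and $T^e(m-1,m-1)=(D_e+D_{e+1})G-2mD_eA_1$, which proves the formula in (ii). Finally, delete an edge of the majority colour from one of the $2A_1$ perfect matchings with $|a-b|=1$. Two of these $2mA_1$ operations give the same matching only if they delete the two parallel edges of a part $1$. There are at most $A_1$ such pairs, so $G\ge(2m-1)A_1$.
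\end{proof}

\section{Monotonicity and the values of $N(n,d,r)$ for $d=2$}\label{s4}

Let $\omega_1=u^2-3u+1$ and $\omega_2=u^2-4u+2$ be the rook polynomials of the boards of size two with one free cell and with none. Let $\omega_3=u^3-6u^2+9u-2$ be that of the board of size three whose free cells form one placement. Then
\begin{align}
P_2&=x^2+y^2+2(u-1)(x+y)+\omega_2,\label{P2}\\
P_3&=x^3+y^3+3(u-1)(x^2+y^2)+3uxy+3\omega_1(x+y)+\omega_3.\nonumber
\end{align}

\begin{theorem}\label{t1}
Let $n\ge5$ and $3\le r\le n$. Then $I(n,d,r)\ge I(n,d+1,r)$ for $2\le d<n$. Hence $N(n,d,r)=I(n,d,r)$ for $2\le d\le n$, and
\[
N(n,2,r)=\sum_{e=0}^{r-2}\binom{n-2}{e}(D_e+2D_{e+1}+D_{e+2}).
\]
\end{theorem}
\begin{proof}
For $r=n$ all intersections equal $n!$, so let $k=n-r\ge1$. Take a proper type of weight $d+1$. We lower its weight by one, creating a fixed point, without decreasing $\Phi$.

If there is a part $\ell\ge4$, replace it by $\ell-1$. We have $P_{\ell-1}(s+q)-P_\ell=q(P_{\ell-1}+P_{\ell-2})$. By~\eqref{tel}, the change in $\Phi$ is a sum of two numbers that count permutations, so it is nonnegative.

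Otherwise replace $3$ by $2$, or $2,2$ by $3$. Let $\rho$ consist of the other parts and let $f=n-d-1$. We have $P_2(s+q)-P_3=q(P_2+P_1)$ and $P_3(s+q)-P_2^2=q(P_3+P_2-2q)$. So the change in $\Phi$ is $[x^{k-1}y^{k-1}]\av{WP_\rho(s+q)^f}$, where, respectively,
\begin{align*}
W&=x^2+y^2+\big(u+(u-1)\big)(x+y)+\omega_1-1,\\
W&=x^3+y^3+\big(3(u-1)+1\big)(x^2+y^2)+(3u-2)xy\\
&\qquad+(3\omega_1+2u)(x+y)+\omega_2+\omega_3-2.
\end{align*}
Expand $P_\rho(s+q)^f$ as a sum of terms $x^ay^b\omega(u)$, one for each pair consisting of a matching $X$ of $\rho$ and a set $E$ of fixed points. Here $E$ marks the factors $u-1$, and $\omega$ is the rook polynomial of a board of some size $h$.

Clearly $\av{u\omega}\ge\av\omega$. If $h\ge1$, then $\av{\omega_1\omega}\ge\av\omega$ and $\av{\omega_3\omega}\ge2\av\omega$. To see this, occupy one, respectively two, free cells of the small board and apply Lemma~\ref{board}(ii); in the second case one may also use the third free cell. Thus a negative contribution can only come from a term with $h=0$ and $a=b=k-1$, and it equals $-1$. For such a term, $X$ is perfect with equally many red and blue edges, and $E=\emptyset$.

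If $\rho$ is nonempty, delete a red edge from $X$. The new term determines $X$. With the coefficient of $x$ in $W$, it contributes at least $\av{u(u-1)}=1$, which cancels the loss.

If $\rho$ is empty, a negative term requires $k-1=f$. For the first replacement this means $r=2$, which is excluded. For the second, $f=n-4\ge1$, and a term with $|E|=1$ contributes $\av{(3u-2)(u-1)}=3$. This proves monotonicity.

For $\lambda=[2]$, no matching has both colours. So the inner sum in~\eqref{layers} is zero for $e>r-2$, and it equals $\av{u^2(u-1)^e}=D_e+2D_{e+1}+D_{e+2}$ otherwise.
\end{proof}

The value of $I(n,2,r)$ was already found in~\cite{WFK}. The new point is that it equals $N(n,2,r)$.

\section{The values of $N(n,d,r)$ for $d=2r-1$}\label{s5}

Let $\lambda$ be a proper type of weight $w=2r-1$ with parts $\ell_1,\dots,\ell_K$. Let $\nu_i$ be the number of sign choices on the parts other than $\ell_i$ whose sum has absolute value at most $\ell_i-3$. Put $Z=\sum_i\ell_i\nu_i$ and $\varphi(\ell)=\ell\lfloor(\ell-1)/2\rfloor$.

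\begin{lemma}\label{odd}
We have $\Phi(\lambda)=2A_1+Z=G-(w-1)A_1$. Moreover,
\begin{gather}
\Phi(\lambda)\le M_K+Z,\qquad Z\le M_{K-1}\sum_i\varphi(\ell_i),\label{b1}\\
\Phi(\lambda)\le2^{K-1}\Big(\sum_i\ell_i^2\Big)^{1/2}.\label{b2}
\end{gather}
If $r$ is odd and $\ell$ is the only odd part, then $\varphi(\ell)$ may be replaced by $\ell(\ell-3)/2$ in~\eqref{b1}.
\end{lemma}
\begin{proof}
The first equality restates~\cite[Lemmas 10 and 12]{WK}. Indeed, $\Phi=2A_1+T(r-1,r-1)$. A part $\ell$ has $\ell$ matchings with $\ell-1$ edges for each colour difference $1-\ell,3-\ell,\dots,\ell-1$, and the uncovered cell is free except for the two extreme differences. The second equality is Lemma~\ref{top}(ii) with $e=0$. It implies~\eqref{b2} by the Cauchy--Schwarz inequality, since $G/2^{K-1}$ is the mean absolute value of a signed sum.

The sums counted by $\nu_i$ take at most $\ell_i-2$ values, spaced by $2$. So Lemma~\ref{LO} gives~\eqref{b1}. In the last case of the lemma they are all congruent to $w-\ell\equiv1-\ell$ modulo $4$, which leaves $(\ell-3)/2$ values.
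\end{proof}

\begin{theorem}\label{t2}
For any $r\ge6$ and $n\ge2r-1$ we have
\[
N(n,2r-1,r)=2\binom{2t-3}{t}+\ell^*\binom{2t-2}{t-1},
\]
where $\ell^*=5$ if $r=2t$ and $\ell^*=7$ if $r=2t+1$.
\end{theorem}
\begin{proof}
By Theorem~\ref{t1}, we only consider types of weight $2r-1$. Put $M=M_{2t-2}$. The claimed value equals $(\ell^*+1-2/t)M$. By~\cite[Lemma 15]{WK}, it is the maximum of $\Phi$ over the types $[\ell,2^p]$ of this weight, and is attained at $\ell=\ell^*$.

It remains to bound $\Phi$ when at least two parts exceed $2$. We describe such a type by listing these parts in braces. Put $j=r-K$. Then $\sum_i(\ell_i-2)=2j-1$ and $j\ge2$. The values of $\sum\varphi(\ell_i)$ are as follows:
\[
\begin{array}{ll}
j=2:&\{4,3\}:7,\quad\{3^3\}:9;\\
j=3:&\{6,3\}:15,\quad\{5,4\}:14,\quad\{5,3^2\}:16,\\
&\{4^2,3\}:11,\quad\{4,3^3\}:13,\quad\{3^5\}:15;\\
j=4:&\{8,3\}:27,\quad\{7,4\}:25,\quad\{7,3^2\}:27,\quad\text{all others}\le23.
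\end{array}
\]
The last entry uses $\varphi(\ell)\le\frac{10}3(\ell-2)$ for $\ell\le6$.

For general $j$, use $\varphi(\ell)\le\binom\ell2$ and $\binom a2+\binom b2\le\binom{a+b-2}2$ for $a,b\ge3$. Merging the parts larger than $2$ in this way until two remain, and then using convexity, gives $\sum\varphi(\ell_i)\le\binom{2j}2+3$. This is $48$ for $j=5$, and afterwards it grows by a factor less than $3/2$ at each step. Since $M_i\ge\frac32M_{i-1}$ for $i\ge2$, we obtain
\begin{equation}\label{j5}
\Phi\le M_{r-5}+48M_{r-6}\qquad(j\ge5).
\end{equation}
For $t\ge4$ we shall use $M_{2t-4}\le0.3M$ and $M_{2t-6}\le0.1M$.

\emph{Case 1: $r=2t\ge8$.} The claimed value is at least $5.5M$. For $j=2$, $j=3$, $j=4$ and $j\ge5$, the bounds~\eqref{b1} and~\eqref{j5} give $5.5M$, $5.3M$, $4.35M$ and $5M$, respectively.

\emph{Case 2: $r=2t+1\ge9$.} The claimed value is at least $7.5M$. For $j\ge5$,~\eqref{j5} gives $\Phi\le25M_{2t-4}\le7.5M$. The last statement of Lemma~\ref{odd} lowers the entries for $\{4,3\}$, $\{6,3\}$, $\{5,4\}$, $\{8,3\}$, $\{7,4\}$ to $4,12,9,24,18$. The last statement of Lemma~\ref{LO} bounds $Z$ for $\{3^3\}$, $\{5,3^2\}$, $\{7,3^2\}$, $\{3^5\}$ by
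\[
18M_{K-3},\qquad42M_{K-3},\qquad82M_{K-3},\qquad120M_{K-5}.
\]
Hence for $j=2$ we have $Z\le5.4M$ and $\Phi\le7.4M$. For $j=3$ we have $Z\le13M_{K-1}=6.5M$ and $\Phi\le7.5M$. For $j=4$ and $t\ge5$ we have $Z\le24.6M_{K-1}$, $M_{K-1}\le\frac27M$ and $M_K=M/2$. So $\Phi<7.6M\le(8-2/t)M$. For $j=4$ and $t=4$,~\eqref{b2} gives $\Phi\le16\sqrt{85}<150=7.5M$.

\emph{Case 3: $r=6$ or $r=7$.} The claimed values are $32$ and $44$. For $K\le3$,~\eqref{b2} gives $\Phi\le28$ and $\Phi\le4\sqrt{77}<36$, respectively. For $r=6$ there remain $[4,3,2^2]$, with $\Phi\le27$ by~\eqref{b1}, and $[3^3,2]$, with $\Phi=6$. For $r=7$, the lowered entries give $\Phi\le34$ for $\{4,3\}$, and $\Phi\le42$ for $\{6,3\}$, $\{5,4\}$ and $\{4^2,3\}$. The remaining types $[3^3,2^2]$, $[5,3^2,2]$ and $[4,3^3]$ have $\Phi=42$, $34$ and $6$.
\end{proof}

For $r=2,3,4,5$ the values are $3,5,10,18$ by~\cite{WK}. So $N(n,2r-1,r)$ is now known for every $r\ge2$.

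\section{The values of $N(n,d,r)$ for $d=2r-2$}\label{s6}

In this section $m=r-1\ge2$ and $\lambda$ is a proper type of weight $2m$. Since $D_1=0$, the term $e=1$ in~\eqref{layers} vanishes. So $\Phi$ does not depend on $n$, and we compute it at $n=2m$. By~\eqref{mono} and Lemma~\ref{top}(i),
\begin{align}
\Phi(\lambda)&=2R(m-1,m-1)-2(m-1)G+(m-1)^2A_0+m(m-1)A_2\nonumber\\
&=(m-1)^2A_0+(m-2)(m-3)A_2+\sum_{j\ge2}\big(2j^3-4(m-1)j\big)A_{2j}.\label{H}
\end{align}

\begin{lemma}\label{split2}
If $m\ge6$, no splitting decreases $\Phi$.
\end{lemma}
\begin{proof}
For a proper type of weight $a+b+1$ we have
\begin{equation}\label{sw}
T(a,b-1)\ge(b-2)T(a,b).
\end{equation}
Indeed, a permutation counted by $T(a,b)$ uses one free cell $(i',j')$. At least $b-2$ of its blue cells $(i,j)$ satisfy $i\ne j'$ and $j\ne i'$. Replace such a cell and $(i',j')$ by $(i,j')$ and $(i',j)$. These are the only two free cells of the result, so the operation is injective.

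Put $b=m-2\ge4$. By~\eqref{moves} and~\eqref{tel}, a splitting changes $\Phi$ by a positive multiple of
\[
T_\mu(b-1,b-1)-2T_\mu(b-1,b)+A_0(\mu),
\]
where $|\mu|=2b$. If $\mu$ is proper, this is nonnegative by~\eqref{sw}.

Let $\mu=[1,\rho]$. The difference $T_\rho^1-T_\rho^0$ in~\eqref{one} is nonnegative at $(b-1,b-1)$ by Lemma~\ref{board}(ii), and it equals $-A_1(\rho)$ at $(b-1,b)$. Applying~\eqref{sw} to the other two terms gives $T_\mu(b-1,b-1)\ge2T_\mu(b-1,b)$ for $b\ge5$.

For $b=4$, by~\eqref{lin}, the change is the linear form~\eqref{H} with $m=6$, evaluated at the numbers $A_j(\mu)$. For $\mu=[7,1]$, $[5,2,1]$, $[4,3,1]$, $[3,2^2,1]$ it equals $42,30,104,80$.
\end{proof}

\begin{theorem}\label{t3}
For any $r\ge3$ and $n\ge2r-2$ we have
\[
N(n,2r-2,r)=\begin{cases}38,&\text{if }r=4;\\[2pt]
(r^2-2r+2)\dbinom{r-1}{\lfloor(r-1)/2\rfloor},&\text{otherwise.}\end{cases}
\]
\end{theorem}
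\begin{proof}
By Theorem~\ref{t1} (or trivially if $n=4$), we only consider weight $2m$. The general value claimed is $(m^2+1)M_m$. For $m\le5$, formula~\eqref{H} gives:
\[
\begin{array}{ll}
m=2:&[4]:8,\ \ [2^2]:10;\\
m=3:&[6]:30,\ \ [4,2]:30,\ \ [3^2]:38,\ \ [2^3]:30;\\
m=4:&[8]:80,\ \ [6,2]:72,\ \ [5,3]:82,\ \ [4^2]:98,\\
&[4,2^2]:82,\ \ [3^2,2]:76,\ \ [2^4]:102;\\
m=5:&[10]:170,\ \ [8,2]:176,\ \ [7,3]:154,\ \ [6,4]:176,\\
&[5^2]:202,\ \ [6,2^2]:188,\ \ [5,3,2]:192,\ \ [4^2,2]:188,\\
&[4,3^2]:144,\ \ [4,2^3]:212,\ \ [3^2,2^2]:220,\ \ [2^5]:260.
\end{array}
\]
Let $m\ge6$. By Lemma~\ref{split2} we may take $\lambda=[3^{2i},2^{m-3i}]$, with $K=m-i$ parts. We have
\[
\Phi=T(m-1,m-1)+2T(m-1,m)+A_0+2A_2.
\]
An $(m-1,m-1)$-matching leaves two rows uncovered. If they lie in the same part, there is no placement. Otherwise there are two placements if the uncovered cells of both parts are free, and one if not. Let $A'_j$ refer to the other $K-2$ parts. A pair of parts $(2,2)$, $(2,3)$ or $(3,3)$ then contributes, respectively,
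\[
8(A_0'+A_2'),\qquad6(4A_1'+2A_3'),\qquad9(4A_0'+4A_2'+2A_4').
\]
For $i=0$ this gives $T(m-1,m-1)=4m(m-1)M_{m-2}$ and $T(m-1,m)=0$. Also $A_0+2A_2$ is $M_m$ for even $m$ and $2M_m$ for odd $m$. In both cases $\Phi=(m^2+1)M_m$.

Let $i\ge1$. By Lemma~\ref{LO} and $A'_{-1}=A'_1$, the three contributions are at most $8$, $18$ and $54$ times $M_{K-2}$. Similarly, $2T(m-1,m)\le6iM_{K-1}\le12iM_{K-2}$ and $A_0+2A_2\le8M_{K-2}$. Summing, we get
\[
\Phi\le(4m^2+12mi+36i^2-4m-30i+8)M_{m-i-2}.
\]
For $i=1$ the bracket is $4m^2+8m+14$, and $M_m/M_{m-3}\ge35/6$. For $i=2$ it is $4m^2+20m+92$, and $M_m/M_{m-4}\ge10$. For $3\le i\le m/3$ it is at most $12m^2$, and $M_m/M_{m-5}\ge12$. In each case $\Phi\le(m^2+1)M_m$, since $m\ge6$.
\end{proof}

\section{The key technical lemmas}\label{s7}

The first two lemmas are used when both $r$ and $n-r$ are large. Given a type $\mu$ of weight $w$ and integers $f\ge0$ and $r$, put
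\[
k=w+f-r,\qquad\delta=2r-w,\qquad\kappa_e=w+e-r.
\]
Define
\begin{align*}
p_\mu(i,j)&=[x^{k+i}y^{k+j}]\av{P_\mu(s+q)^f}=\sum_e\binom feT^e_\mu(\kappa_e+i,\kappa_e+j),\\
p_\mu^\circ&=\sum_{2e<\delta}\binom feT^e_\mu(\kappa_e,\kappa_e).
\end{align*}
Let $C=\binom f{\delta/2}D_{\delta/2}$ for even $\delta$, and $C=0$ for odd $\delta$. Since $w-2\kappa_e=\delta-2e$, Lemma~\ref{top}(i) gives
\begin{equation}\label{p00}
p_\mu(0,0)=p_\mu^\circ+CA_0(\mu).
\end{equation}

\begin{lemma}\label{drop}
For every $\varepsilon>0$ there is $r_0$ with the following property. If $\mu$ is nonempty, $\delta\ge3$ and $r,k\ge r_0$, then $|p_\mu(i,j)|\le\varepsilon p^\circ_\mu$ for all $0\le i,j\le2$ with $(i,j)\ne(0,0)$.
\end{lemma}
\begin{proof}
Put $Y^e(a,b)=\binom feR(a,b)(w+e-a-b)!$, taken as zero when $R(a,b)=0$. Call $Y^e(\kappa_e,\kappa_e)$ with $2e<\delta$ a \emph{main term}.

\emph{Step 1: comparison with $Y$.} Let $h=w+e-a-b$. The number $T^e(a,b)$ is a sum of weights of $(a,b)$-matchings $X$. The weight is $\per_e(X)$, unless $X$ leaves a part $1$ uncovered. In that case, by~\eqref{one}, we subtract the number of placements with the row and column of that part deleted. Every weight has absolute value at most $h!$, so $\binom fe|T^e(a,b)|\le Y^e(a,b)$. For $h\ge3$ the weight is at least $\frac12\per_e(X)$, by Lemma~\ref{board}(ii).

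In a main term we have $h=\delta-e\ge2$. If $h\ge4$, every weight is at least $\gamma h!/2$ by Lemma~\ref{board}(i). If $h=2$, then $e=1$, one row is uncovered, and every weight is $1$.

If $h=3$, the bound $\gamma h!/2$ holds unless $X$ has no edge in some part $2$. Given such an $X$, add a red edge in that part and delete one of the $\kappa_e=r-3$ other red edges. The matching $X$ is recovered from the result by naming two of its at most three uncovered rows. So such $X$ form a fraction at most $9/(r-3)$ of the $(\kappa_e,\kappa_e)$-matchings.

Thus, for large $r$, the sum of the main terms is at most an absolute constant times $p^\circ_\mu$.

\emph{Step 2: comparison of the numbers $Y$.} Counting the ways to add an edge to a matching gives
\begin{align*}
(b+1)R(a,b+1)&\le(w-a-b)R(a,b),\\
(a+1)R(a+1,b)&\ge(w-a-2b)R(a,b).
\end{align*}
Hence, for $a,b\ge0$ and $c=w-a-b\ge0$,
\begin{align}
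Y^e(a,b+1)&\le\frac{c}{(b+1)(c+e)}Y^e(a,b)\qquad(c\ge1),\label{YA}\\
Y^{e+1}(a,b)&\ge(f-e)Y^e(a,b),\label{YB}\\
Y^{e+1}(a+1,b)&\ge\frac{(f-e)(w-a-2b)}{(e+1)(a+1)}Y^e(a,b).\label{YC}
\end{align}
By~\eqref{YA} and symmetry, $Y^e$ is non-increasing in $a,b\ge0$.

Fix a large number $B$, and let $r$ and $k$ be large in terms of $B$. Consider a nonzero term $Y=Y^e(\kappa+i,\kappa+j)$ with $\kappa=\kappa_e$. Then $\kappa\ge-2$ and $f-e=k-\kappa$.

If $\kappa<0$, then~\eqref{YB} and monotonicity give $Y\le Y^{e-\kappa}(0,0)/k$. Here $Y^{e-\kappa}(0,0)$ is a main term, since $w\ge1$.

If $\kappa\ge0$, then $Y\le Y^e(\kappa,\kappa+1)$ and $w-2\kappa\ge1$. By~\eqref{YA},
\[
Y\le\frac{w-2\kappa}{(\kappa+1)(r-\kappa)}Y^e(\kappa,\kappa)\le\frac{\min(1,w/r)}{\kappa+1}Y^e(\kappa,\kappa).
\]
This is at most $1/B$ times a main term if $\kappa\ge B$ or $w\le r/B$. Otherwise~\eqref{YC} and $e\le r$ give
\[
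Y\le\frac{(e+1)(\kappa+1)}{(k-\kappa)(w-3\kappa-2)}Y^{e+1}(\kappa+1,\kappa+1),
\]
which is $O(B^2/k)$ times a main term.

Each main term is used for at most three values of $e$. So $|p_\mu(i,j)|=O(1/B+B^2/k)\,p^\circ_\mu$ with an absolute implied constant, and the lemma follows.
\end{proof}

\begin{lemma}\label{smooth}
Let all parts of $\rho$ be $2$ or $3$. If $c=|\rho|-2\kappa\ge1$ and $c+e\ge2$, then
\[
T^e_{[2,\rho]}(\kappa+1,\kappa+1)\ge T^e_\rho(\kappa,\kappa).
\]
\end{lemma}
\begin{proof}
By~\eqref{P2}, the left side is at least
\[
T_\rho^e(\kappa+1,\kappa-1)+T_\rho^e(\kappa-1,\kappa+1)+T_\rho^{e+1}(\kappa,\kappa+1).
\]
Let $X$ be a $(\kappa,\kappa)$-matching of $\rho$. Call a part \emph{partial} if $X$ covers some but not all of its rows.

Suppose that no part is partial. Since $c\ge1$, some part has no edge of $X$. Add a blue edge there to get $X'$. This part is the only partial part of $X'$, so $X'$ determines $X$. Regard the cell of the new edge as an additional forbidden board of size one. This only removes restrictions, so $\per_{e+1}(X')\ge\per_e(X)$. Hence these $X$ contribute at most $T_\rho^{e+1}(\kappa,\kappa+1)$ in total.

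Otherwise consider the first partial part, in a fixed order of the parts. If it has one edge of $X$, reflect it. This preserves $\per_e$ and changes the colour difference to $\pm2$.

If it has two edges, it is a part $3$. With its uncovered row fixed, it has exactly three matchings with two edges: a red one, a mixed one and a blue one. The three resulting boards differ only in the uncovered cell of this part, which is free just for the mixed matching. If $X$ is red or blue there, make it mixed; then $\per_e$ does not decrease. If $X$ is mixed there, assign to it both other matchings. By Lemma~\ref{board}(ii) and $c+e\ge2$, each has at least $\frac12\per_e(X)$ placements.

Every image has colour difference $\pm2$ and determines $X$. So these $X$ contribute at most $T_\rho^e(\kappa+1,\kappa-1)+T_\rho^e(\kappa-1,\kappa+1)$.
\end{proof}

The last lemma is used when $n-r$ is bounded.

\begin{lemma}\label{poisson}
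Fix $k\ge1$. Consider any sequence of polynomials $g=P_\mu(s+q)^f$ with $n=|\mu|+f\to\infty$ and $f/n\to\theta$.
\begin{enumerate}
\item[(i)] For fixed $j\ge1$ we have $L_k(q^jg)=O(n!)$.
\item[(ii)] If $(k,\theta)\ne(2,0)$, then $L_k(q^2g)/n!$ has a positive limit.
\item[(iii)] If $(k,\theta)=(2,0)$, then $L_2(q^3g)/n!$ has a positive limit. For large $n$, we have $L_2(q^2g)\ge(n-1)!/10$ if $f\ge2$, and $L_2(q^2g)<0$ if $f\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have
\[
\frac{\av g}{n!}=\sum_{a,b,l}R(a,b)\binom fl\frac{(n-a-b-l)!}{n!}\alpha^a\beta^b(xy-1)^l.
\]
The numerical coefficient is at most $1/(a!\,b!\,l!)$ and tends to $(1-\theta)^{a+b}\theta^l/(a!\,b!\,l!)$. So $\av g/n!\to\exp(\alpha+\beta+\theta q)$ uniformly on compact subsets of $\mathbb C^2$. By~\eqref{tel},
\[
\frac{L_k(q^jg)}{n!}\longrightarrow\sum_{l\ge0}\frac{\theta^l}{l!}\Big([x^{k-1}]\,\alpha^{j-1+l}\exp(\alpha)\Big)^2.
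\]
Now $[x^{k-1}]\alpha\exp(\alpha)=\exp(-1)(k-2)/(k-1)!$ and $[x]\alpha^2\exp(\alpha)=-\exp(-1)$. This proves (i), (ii) and the first claim of (iii).

Let $k=2$, $\theta=0$ and $w=|\mu|$. Let $\iota\in\{0,1\}$ be the number of parts $1$. We use the expansion $P_\ell=\sum_{i\le\ell/2}(-1)^i\frac{\ell}{\ell-i}\binom{\ell-i}iq^is^{\ell-2i}$. It gives $P_\mu=\sum_i(-1)^ib_iq^is^{w-2i}$ with
\[
0\le b_i\le\binom wi,\qquad b_0=1,\qquad b_1=w-\iota,\qquad b_2=\frac{w^2}2+O(w).
\]
For $0\le j,h\le n$, formula~\eqref{mono} gives
\begin{align*}
L_2(q^{j+2}s^h)&=h!\sum_{a+b\le h}(-1)^{a+b}\frac{(a+j+1)(b+j+1)}{a!\,b!}\\
&=\exp(-2)\,j^2h!+O(2^nn^2).
\end{align*}
Therefore
\[
\exp(2)L_2(q^2g)=\sum_{l,i}(-1)^ib_i\binom fl(n-l-2i)!\,(l+i)^2+O(4^nn^2).
\]
Since $(n-j)!/n!\le(3/n)^j$, the term $(l,i)$ has absolute value at most $n!\,(l+i)^2(3f/n)^l(9/n)^i/(l!\,i!)$. Keeping the terms with $l+i=1$, we see that the right side is $(n-1)!\,\big(f-1+o(f+1)\big)$. This settles $f\ne1$. For $f=1$, keeping the terms with $l+i\le2$ gives
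\[
(n-1)!-b_1(n-2)!-4b_1(n-3)!+4b_2(n-4)!+O((n-3)!).
\]
This equals $(n-2)!\,(\iota-2+o(1))$, which is negative for large $n$.
\end{proof}

\section{The values of $N(n,d,r)$ for $d\le2r-3$ and large $n$}\label{s8}

Let $\lambda_d=[2^{d/2}]$ for even $d$, and $\lambda_d=[3,2^{(d-3)/2}]$ for odd $d$. Let $\lambda_d'=[3^2,2^{(d-6)/2}]$ if $d\equiv2\pmod4$ and $d\ge6$, and $\lambda_d'=\lambda_d$ otherwise.

The maximum in the next lemma is the value $N(n,d,d/2)$ found in~\cite{WK}. We also need uniqueness.

\begin{lemma}\label{A0}
For even $d\ge2$, the type $\lambda'_d$ is the only proper type of weight $d$ maximizing $A_0$.
\end{lemma}
\begin{proof}
Let $d=2m$; the case $m=1$ is trivial. For even $m$ we have $A_0(\lambda_d)=M_m$, and all other types have fewer than $m$ parts, so Lemma~\ref{LO} applies. For odd $m$, the types with at least $m-1$ parts are $[2^m]$, $[4,2^{m-2}]$ and $\lambda_d'$. They have $A_0=0$, $0$ and $2M_{m-3}$. All others have $A_0\le M_{m-2}<2M_{m-3}$.
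\end{proof}

\begin{theorem}\label{t4}
There is an absolute constant $n_0$ such that for all $n\ge n_0$, $r<n$ and $2\le d\le\min(n,2r-3)$ we have
\[
N(n,d,r)=\max\{\Phi(\lambda_d),\Phi(\lambda_d')\},
\]
with the following two exceptions.
\begin{enumerate}
\item[(a)] If $d=r=5$, then $N(n,d,r)=\Phi([5])$.
\item[(b)] If $r=n-2$ and $d\ge n-1$, then $N(n,d,r)=\Phi([\ell,3^{(d-\ell)/3}])$, where $\ell\in\{3,4,5\}$ and $\ell\equiv d\pmod3$.
\end{enumerate}
Each of these values is the explicit finite sum given by~\eqref{mono} and~\eqref{Phi}.
\end{theorem}
\begin{proof}
By Theorem~\ref{t1}, we maximize $\Phi$ over proper types of weight $d$. Put $f=n-d$, $k=n-r$ and $\delta=2r-d\ge3$. Suppose that there are counterexamples with $n\to\infty$. Passing to a subsequence, we are in one of the three cases below. Note that repeated splittings and exchanges turn any proper type of weight $d$ into $\lambda_d$.

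\emph{Case 1: $r$ and $d$ are constant.} Put $e=\lfloor\delta/2\rfloor\ge1$. By~\eqref{layers} and Lemma~\ref{top}, $\Phi=\Psi n^e/e!+O(n^{e-1})$, where
\[
\Psi=\begin{cases}D_eA_0,&d\text{ even};\\(D_e+D_{e+1})G-(d-1)D_eA_1,&d\text{ odd}.\end{cases}
\]
It suffices to show that $\Psi$ has a unique maximizer, which is a type named in the theorem. For even $d$ we have $e\ge2$, so $D_e>0$ and Lemma~\ref{A0} applies. For $d=3$ there is only one type.

Let $d\ge5$ be odd, and regard $\Psi$ as a fixed linear form in the numbers $A_j$. Note that $D_{e+1}\ge2D_e$ and $D_{e+1}>0$. By~\eqref{moves} and~\eqref{lin}, a splitting changes $\Psi$ by a positive multiple of $\Psi(\mu)$, where $|\mu|=d-4$. For $d\ge7$, Lemma~\ref{top}(ii) gives $(d-1)A_1(\mu)\le2G(\mu)$. Hence $\Psi(\mu)\ge(D_{e+1}-D_e)G(\mu)>0$. For $d=5$ we have $\Psi([1])=D_{e+1}-3D_e$. This is positive except for $e=2$, when it is $-1$, which gives (a).

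An exchange requires $d\ge9$, and it changes $\Psi$ by $3\Psi([2,\rho])-2\Psi(\rho)$. We have $G([2,\rho])\ge2G(\rho)$, because $|v+2|+|v-2|\ge2|v|$. So the change is at least
\[
\Big(2(D_e+D_{e+1})-3D_e\frac{d-1}{d-4}\Big)G([2,\rho])>0.
\]
Thus, apart from (a), $\lambda_d$ is the unique maximizer for odd $d$.

\emph{Case 2: $r\to\infty$ and $k\to\infty$.} By~\eqref{moves} and~\eqref{tel}, a splitting changes $\Phi$ by a positive multiple of
\[
p_\mu(0,0)-2p_\mu(0,1)+p_\mu(1,1).
\]
Here $|\mu|=d-4$, the radius is $r-2$, and $f$ and $\delta$ are unchanged. For nonempty $\mu$ this is nonnegative for large $n$, by Lemma~\ref{drop} and~\eqref{p00}. For empty $\mu$ it is nonnegative because $p_\mu(0,1)=0$. So some maximizer has only parts $2$ and $3$.

Consider an exchange $[3^2,\rho]\to[2^3,\rho]$, where $\rho$ is nonempty and has only parts $2$ and $3$. Use the radius $r-2$ for $[2,\rho]$ and $r-3$ for $\rho$; then $f$, $\delta$ and $C$ are unchanged. By~\eqref{moves}, \eqref{tel}, \eqref{p00} and Lemma~\ref{drop}, the change in $\Phi$ is
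\[
(3+o(1))\,p^\circ_{[2,\rho]}-(2+o(1))\,p^\circ_\rho+C\big(3A_0([2,\rho])-2A_0(\rho)\big),
\]
uniformly in $\rho$. By~\eqref{lin}, the last summand is the change in $CA_0$. In each term of $p^\circ_\rho$ we have $c=\delta-2e\ge1$ and $c+e=\delta-e\ge2$. So Lemma~\ref{smooth} gives $p^\circ_{[2,\rho]}\ge p^\circ_\rho\ge0$. Hence, for large $n$, such an exchange does not decrease $\Phi-CA_0$.

Any type other than $\lambda_d$ with parts $2$ and $3$ can be turned into $\lambda_d'$ by such exchanges. The type $\lambda_d'$ also maximizes $CA_0$, by Lemma~\ref{A0} for even $d$ and because $C=0$ for odd $d$. Therefore $\lambda_d$ or $\lambda_d'$ maximizes $\Phi$.

\emph{Case 3: $k$ is constant and $f/n$ converges.} Lemma~\ref{poisson} holds along every sequence of types, so its estimates are uniform in the type. Passing to a further subsequence, we may assume that either all our triples satisfy the condition of (b) or none does.

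Suppose that none does. For types of weight $d-4$, the numbers $L_k(q^2g)$ are eventually at least $(n-5)!/10$. For types of weight $d-6$, we have $L_k(q^3g)=O((n-6)!)$. By~\eqref{moves}, every splitting and every exchange increases $\Phi$. So $\lambda_d$ is the maximizer.

Now let $k=2$ and $f\le1$. By Lemma~\ref{poisson}(iii), every splitting strictly decreases $\Phi$. So a maximizer has no part $2$, since this part could be merged with another one. By~\eqref{prod},
\begin{align*}
P_3P_{\ell-3}-P_\ell&=q^3P_{\ell-6}&&(\ell\ge6),\\
P_3P_{a+b-3}-P_aP_b&=q^3P_{a+b-6}-q^bP_{a-b}&&(4\le b\le a\le5).
\end{align*}
In the corresponding changes of $\Phi$, the terms with $q^3$ are positive of order $(n-6)!$, and the term with $q^b$ is $O((n-8)!)$. Thus a maximizer has no part larger than $5$ and at most one part larger than $3$. This is the type in (b).

In every case the statement holds for all large $n$ along the subsequence, which is a contradiction.
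\end{proof}

\section{Further discussions}

For $d>2r$ the balls are disjoint, and for $r=n$ both equal $\Sym_n$. The case $d=2r$ is solved in~\cite{WK}, and $N(n,2,2)=3$ for $n\ge3$ by~\cite{WFK}. Together with these facts and the values quoted after Theorem~\ref{t2}, Theorems~\ref{t2}--\ref{t4} give $N(n,d,r)$ for all $2\le d,r\le n$ once $n\ge n_0$.

Both candidates in Theorem~\ref{t4} are needed when $d\equiv2\pmod4$ and $d\ge6$. For large $n$, the proof shows that $\lambda_d'$ wins when $r$ is fixed, and that $\lambda_d$ wins when $n-r$ is fixed, outside case (b).

Some lower bound on $n$ is also needed. For $n=d=8$ and $r=6$, formulas~\eqref{prod} and~\eqref{tel} give
\[
\Phi([4^2])-\Phi([5,3])=L_2(2q^4-q^3P_2)=18,
\]
so (b) fails there.

\begin{open}
What is the least possible $n_0$ in Theorem~\ref{t4}, and which other cycle types are extremal for $n<n_0$?
\end{open}

\end{document}
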